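\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\DRSM}{\textsc{DRSM}}
\newcommand{\DRWM}{\textsc{DRWM}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Main}{\mathsf{Main}}
\newcommand{\Low}{\mathsf{Low}}

\title{Doubly Exponential ETH Lower Bounds for Distance Restricted Manipulation in Copeland and Schulze Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Distance Restricted Strong Manipulation}, introduced by Anand and Dey, a coalition knows each of the other votes only up to a given number of adjacent swaps, and must make its alternative win under every such perturbation. We study how the complexity of this problem grows with the number $m$ of alternatives, for unweighted voters and coalitions of unrestricted size. All running times below hide a polynomial in the number of voters and manipulators. Assuming the Exponential Time Hypothesis (ETH), we show that the problem cannot be solved in time $2^{2^{o(m)}}$ for the Copeland$^\alpha$ and Schulze rules, even when every vote is known up to two swaps. For Copeland$^\alpha$ this is tight in two senses: time $2^{2^{O(m)}}$ suffices for any number of swaps, and time $2^{\poly(m)}$ suffices for at most one swap per vote. For the Schulze rule, which a fully informed coalition can manipulate in polynomial time, we obtain the upper bound $2^{2^{O(m\log m)}}$. For polynomial-time computable scoring rules, maximin, Bucklin, and simplified Bucklin, time $2^{\poly(m)}$ suffices for any number of swaps.
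\end{abstract}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|}\hline
Voting rule & Swaps per vote & Algorithm [Thm.~\ref{thm:rules}] & Ruled out under ETH\\\hline\hline
Scoring rules, maximin & arbitrary & $2^{\poly(m)}$ & \\\hline
Bucklin, simplified Bucklin & arbitrary & $2^{\poly(m)}$ & \\\hline
Copeland$^\alpha$ & at most $1$ & $2^{\poly(m)}$ & \\\hline
Copeland$^\alpha$ & arbitrary & $2^{2^{O(m)}}$ & $2^{2^{o(m)}}$ [Thm.~\ref{thm:copeland}]\\\hline
Schulze & arbitrary & $2^{2^{O(m\log m)}}$ & $2^{2^{o(m)}}$ [Thm.~\ref{thm:schulze}]\\\hline
\end{tabular}
\caption{Results for \textsc{Distance Restricted Strong Manipulation} with $n$ voters and $\ell$ manipulators, omitting factors $\poly(n+\ell)$. For every fixed $\delta\ge2$, the lower bounds hold when all voters have the distance bound $\delta$.}\label{tbl}
\end{table}

\section{Introduction}

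By the Gibbard--Satterthwaite theorem, no reasonable voting rule on three or more alternatives removes the incentive to misreport~\cite{Gib73,Sat75}. Bartholdi, Tovey, and Trick proposed to look instead for rules under which a useful misreport is hard to find~\cite{BTT89}. Most elections have far more voters than alternatives. The value of this protection therefore depends on how quickly the difficulty grows with the number $m$ of alternatives~\cite{CSL07}.

For unweighted votes that are known exactly, this growth is limited. Integer programs with one variable per ranking give algorithms that are doubly exponential in $m$ and polynomial in the number of voters. Bredereck et al.\ listed the improvement of such algorithms among the main challenges of the area~\cite{BCF14}. Knop, Kouteck\'y, and Mnich then reduced the dependence on $m$ to $2^{\poly(m)}$ for a wide family of bribery, control, and manipulation problems, under many rules including Copeland$^\alpha$~\cite{KKM20a}.

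\paragraph{Motivation:} Manipulators rarely know the other votes exactly. Anand and Dey~\cite{AD19} asked what happens when each vote is known only up to a small Kendall-Tau distance. They showed that their problems are polynomial-time solvable for constant $m$, with an exponent that grows like $m!$, and left the parameterized complexity open. Behind this lies a basic question about the computational barrier. \emph{Can slightly inaccurate information make manipulation substantially harder, as a function of $m$, than it is with exact information?} We show that, under the Exponential Time Hypothesis (ETH), it can add a whole level of exponentiation.

\subsection{Contribution}

We study \textsc{Distance Restricted Strong Manipulation} (\DRSM). Here $\ell$ manipulators must make an alternative $c$ win, however each of the $n$ other voters deviates from her believed vote within her distance bound $\delta_i$. Table~\ref{tbl} summarizes our results.

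Our main result is that, under ETH, \DRSM{} has no algorithm with running time $2^{2^{o(m)}}\poly(n+\ell)$ for the Copeland$^\alpha$ and Schulze rules, even if $\delta_i=2$ for every voter [Theorems~\ref{thm:copeland} and~\ref{thm:schulze}]. The voters have no weights or prices and are listed one by one. We know of no earlier doubly exponential lower bound for an election problem parameterized by the number of alternatives. The result concerns large coalitions: our hard instances have doubly exponentially many voters and manipulators, and Observation~\ref{obs:easy} shows that a coalition of this size is necessary.

We complement this with a general algorithm [Theorem~\ref{thm:general}]. If the profiles in which $c$ loses are described by $q$ small systems of linear inequalities, then \DRSM{} can be solved in time $2^{q\cdot\poly(m)}\poly(n+\ell)$. This matches the lower bound for Copeland$^\alpha$, and it is singly exponential for all the other rules in Table~\ref{tbl} except Schulze. A refinement is singly exponential for Copeland$^\alpha$ when every $\delta_i\le1$. So, for Copeland$^\alpha$, the extra exponential appears exactly at the second swap.

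Both directions rest on periodicity. The margins created by a large coalition are long integers, and a long integer stores many bits in its residues modulo small primes. In our hard instances, an adversary who perturbs the votes selects a prime, bit by bit, by choosing which pairwise elections to contest. It can then read the residues, and it defeats $c$ if it finds a falsified clause of a given formula. Only $O(\log N)$ alternatives are needed to address $N$ clauses. Our algorithm exploits the converse fact that, along a line, each of the $q$ ways of losing contributes just one singly exponential period.

\subsection{Related Work}

The model is due to Anand and Dey~\cite{AD19} and is related to Dey's local distance restricted bribery~\cite{Dey19}. Anand and Dey proved that \DRSM{} is co-NP-hard for Copeland$^\alpha$ with one manipulator and three swaps. We borrow their idea of making a voter choose between raising a rival and lowering $c$, and the use of dummy alternatives as spacers from both papers. Conitzer et al.~\cite{CWX11} and Dey et al.~\cite{DMN18} model the manipulators' uncertainty by partial orders. With exact information, coalitional manipulation of the Schulze rule~\cite{Sch11} is polynomial-time solvable~\cite{GKNW13}.

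\DRSM{} is an integer program with one quantifier alternation. Voting problems of this form have been shown to be fixed-parameter tractable using parametric integer programming~\cite{ES08,KKM18} and Presburger arithmetic~\cite{KT21}. Fixed-parameter tractability of \DRSM{} can also be derived with those tools; our contribution is the dependence on $m$. Our algorithm uses the proximity argument of Cook et al.~\cite{CGST86}. The programs it solves as subroutines are combinatorial $n$-fold programs~\cite{KKM20b}. The periodic structure of integer cones has also been used algorithmically by Cslovjecsek et al.~\cite{CKLPP24}.

Encoding truth assignments by residues goes back to Stockmeyer and Meyer~\cite{SM73}. Short additive formulas for multiplication and remainders underlie lower bounds for Presburger arithmetic~\cite{FR74,Haa14}, and Lemma~\ref{lem:arith} adapts these ideas. Doubly exponential ETH lower bounds are known for two-stage stochastic integer programs~\cite{JKL23} and for integer cones of polytopes~\cite{KLMPS24}. Our setting adds three difficulties. All numbers are numbers of voters and are thus written in unary. The arithmetic must be carried out with two swaps per vote. Finally, a tight bound requires a number of alternatives that is linear in $\log N$.

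\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. A vote is a complete order over a set of $m\ge2$ alternatives, and a profile is a tuple of votes. In a given profile, $N(x,y)$ is the number of votes ranking $x$ above $y$, and the \emph{margin} of $(x,y)$ is $N(x,y)-N(y,x)$. We say that $x$ \emph{beats} $y$ if this margin is positive. We consider the following rules.

\textbf{Scoring rules:} An alternative receives $\alpha_i$ points from each vote that ranks it in position $i$, and the highest total wins. We assume that the integers $\alpha_1\ge\dots\ge\alpha_m$ can be computed in time $\poly(m)$.

\textbf{Copeland$^\alpha$:} For a fixed rational $\alpha\in[0,1]$, an alternative receives one point for each alternative it beats and $\alpha$ points for each tie. The highest total wins.

\textbf{Maximin:} The winners are the alternatives $x$ maximizing $\min_{y\ne x}N(x,y)$.

\textbf{Bucklin and simplified Bucklin:} Let $T_k(x)$ be the number of votes ranking $x$ in the top $k$ positions. Take the least $k$ for which some $T_k(x)$ is a strict majority. The simplified Bucklin winners are all such $x$, and the Bucklin winners are those among them that maximize $T_k(x)$.

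\textbf{Schulze:} The strength of a path of alternatives is the least margin of its arcs. An alternative $x$ wins if, for every $y\neq x$, the strongest path from $x$ to $y$ is at least as strong as the strongest path from $y$ to $x$.

\medskip
The Kendall-Tau distance between two votes is the number of pairs that they order differently. We say that these pairs are \emph{inverted}. Given a profile of $n$ votes and integers $\delta_1,\dots,\delta_n\ge0$, a \emph{perturbation} is a profile whose $i$-th vote is within distance $\delta_i$ of the given $i$-th vote, for every $i$.

\begin{definition}[\DRSM{} and \DRWM{}~\cite{AD19}]
The input consists of a profile of $n$ votes, distance bounds $(\delta_i)_{i\in[n]}$, an alternative $c$, and a number $\ell$ of manipulators. \DRSM{} asks whether there are $\ell$ votes which, together with every perturbation, make $c$ a co-winner. The weak version \DRWM{} asks the same with ``some perturbation'' in place of ``every perturbation''.
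\end{definition}

\begin{observation}\label{obs:dist}
Suppose $x$ is $t$ positions above $y$ in a vote. Any vote that inverts $\{x,y\}$ inverts at least $t$ pairs within the segment from $x$ to $y$.
\end{observation}

Indeed, for each $z$ strictly between $x$ and $y$, it must also invert $\{x,z\}$ or $\{z,y\}$.

We use ETH in the following form, which follows from the sparsification lemma~\cite{IPZ01}. There is an $\varepsilon>0$ such that satisfiability of 3-CNF formulas with at most $N$ variables and at most $N$ clauses cannot be decided in time $O(2^{\varepsilon N})$. We also need three standard facts.

\begin{lemma}[see~\cite{CGST86,Sch86}]\label{lem:std}
Let $A$ be an integer matrix with $K$ columns, and let $\Delta\ge1$ bound the absolute values of its subdeterminants.
\begin{enumerate}
\item[(a)] Every real $x$ with $Ax=0$ is a non-negative combination of at most $K$ integer vectors $\gamma$ with $A\gamma=0$ and $\|\gamma\|_\infty\le\Delta$, whose non-zero entries have the same signs as the corresponding entries of $x$.
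\item[(b)] If $Az=b$ has a non-negative real solution $\lambda$ and some non-negative integer solution, then it has a non-negative integer solution $z$ with $\|z-\lambda\|_\infty\le K\Delta$.
\item[(c)] $Az=b$ has a non-negative real solution if and only if $u^Tb\le0$ for all integer vectors $u$ with $u^TA\le0$ and $\|u\|_\infty\le\Delta$.
\end{enumerate}
\end{lemma}

Parts (a) and (c) are Carath\'eodory's theorem and Farkas' lemma, combined with Cramer's rule. For (b), take an integer solution $z_0$, write $z_0-\lambda=\sum_i\beta_i\gamma_i$ as in (a), and let $z=z_0-\sum_i\lfloor\beta_i\rfloor\gamma_i$.

\section{Results}

We first present the algorithms. We then develop tools common to both reductions and prove the two lower bounds.

\subsection{Algorithms}

\begin{definition}
A \emph{$(q,s)$-description} of a rule on $m\le s$ alternatives consists of a map $\sigma$ from votes to $\Z^d$, where $d\le s$, and integer systems $F_jx\ge f_j$ for $j\in[q]$, each with at most $s$ rows. The entries of the vectors $\sigma(\succ)$ and of the matrices $F_j$ are at most $2^s$ in absolute value. The vectors $f_j$ may depend on the total number $\nu$ of votes. We require that $c$ is not a winner of $(\succ_i)_{i\in[\nu]}$ if and only if $x=\sum_i\sigma(\succ_i)$ satisfies at least one of the systems. We also require that the description can be computed in time $q\,2^{\poly(s)}\poly(\nu)$.
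\end{definition}

Fix a description and an instance. We may assume that $\delta_i\le\binom m2$ for every $i$. Group the voters into at most $m!\,m^2$ types according to their believed vote and distance bound. Let type $t$ have $n_t$ voters, who may cast the votes in a set $\mathcal B_t$. For $y\in\mathbb R^d$, consider the following programs in non-negative variables, where $\zeta$ is a vector of slack variables:
\begin{align*}
\mathcal I_0(y):&\quad \sum_{\succ}z_\succ=\ell,\qquad \sum_\succ z_\succ\,\sigma(\succ)=y;\\
\mathcal I_j(y):&\quad \sum_{\succ\in\mathcal B_t}z_{t,\succ}=n_t\ \text{ for all }t,\qquad \sum_t\sum_{\succ\in\mathcal B_t}z_{t,\succ}\,F_j\sigma(\succ)-\zeta=f_j-F_jy\qquad(j\in[q]).
\end{align*}
Let $P_j$ be the set of real $y$ for which $\mathcal I_j(y)$ has a real solution. Let $S_j$ be the set of integer $y$ for which it has an integer solution. The instance is a \textsc{yes} instance if and only if
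\[ S=S_0\setminus(S_1\cup\dots\cup S_q) \]
is non-empty. We call $\mathcal I_j$ \emph{exact} if $S_j=P_j\cap\Z^d$.

The next lemma says that, in the middle of a long segment on which a program has real solutions, its integer solvability has one short period.

\begin{lemma}\label{lem:pump}
Let $A$ be an integer matrix with at most $K$ columns, let $b$ and $g$ be integer vectors, and let $\Delta\ge1$ bound the subdeterminants of $[A\,|\,g]$. Let $Q\ge1$ and $T=8K^2\Delta^2Q$. Suppose that $Az=b+\tau g$ has non-negative real solutions for $\tau=T$ and for $\tau=-T$. Then there is an integer $1\le\mu\le\Delta$ with the following property. For every multiple $\tau$ of $\mu$ with $|\tau|\le Q$, the system $Az=b+\tau g$ has a non-negative integer solution if and only if $Az=b$ has one.
\end{lemma}

\begin{proof}
Let $\lambda^+$ and $\lambda^-$ be the solutions for $T$ and $-T$. Apply Lemma~\ref{lem:std}(a) to the vector $(\lambda^+-\lambda^-,2T)$, which lies in the kernel of $[A\,|\,{-g}]$. One of the at most $K+1$ terms, say $\beta\cdot(\gamma,\mu)$, has $\beta\mu\ge 2T/(K+1)$. Hence $1\le\mu\le\Delta$, $A\gamma=\mu g$, and $\beta\ge T/(K\Delta)$. Since the signs of all terms agree, $\max(\lambda^+_e,\lambda^-_e)\ge\beta$ for every $e$ in the support of $\gamma$.

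Let $\tau$ be an integer with $|\tau|\le Q\le T/2$. The vector $(\frac12+\frac{\tau}{2T})\lambda^++(\frac12-\frac\tau{2T})\lambda^-$ is a non-negative solution for $\tau$, and it is at least $\beta/4$ on the support of $\gamma$. Suppose there is a non-negative integer solution for $\tau$. By Lemma~\ref{lem:std}(b), there is one, say $z$, whose entries on that support are at least $\beta/4-K\Delta\ge Q\Delta$. For every integer $i$ with $|i|\le Q$, the vector $z+i\gamma$ is then a non-negative integer solution for $\tau+i\mu$. We apply this to move from $\tau$ to $0$ and from $0$ to $\tau$.
\end{proof}

We now show that an extreme point of $S$ must lie near a vertex of an explicit hyperplane arrangement. Otherwise we could move it in two opposite directions by a common multiple of the periods.

\begin{theorem}\label{thm:general}
For a rule with a $(q,s)$-description, \DRSM{} can be solved in time $2^{q\cdot\poly(s)}\poly(n+\ell)$. On instances where $\mathcal I_1,\dots,\mathcal I_q$ are guaranteed to be exact, it can be solved in time $q^{O(s)}2^{\poly(s)}\poly(n+\ell)$.
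\end{theorem}

\begin{proof}
Call a quantity \emph{small} if it is at most $2^{\poly(s)}$. Write $\mathcal I_j(y)$ as $A_jz=b_j+C_jy$, $z\ge0$. The number of columns has a small bound $K$. The rows with right-hand side $n_t$ or $\ell$ are the \emph{type rows}. There are at most $s$ other rows, and $C_j$ vanishes on the type rows.

Each column of $A_j$ has at most one non-zero entry in the type rows, and that entry is $1$. In a non-singular square submatrix, choose for each type row a column with a $1$ in it, and subtract this column from the other columns with a $1$ in that row. Expanding along the type rows leaves a determinant of order at most $s$ with small entries. So the subdeterminants of $A_j$ are small. The same argument applies to $[A_j\,|\,C_jg]$ for every integer vector $g$ with small entries.

\emph{Testing membership.} We can decide whether $y\in S_j$ in time $2^{\poly(s)}\poly(n+\ell)$. First find a real solution $\lambda$ by linear programming, if there is one. By Lemma~\ref{lem:std}(b), it suffices to look for an integer solution $z$ for which $z-\lfloor\lambda\rfloor$ has small entries. We do this by dynamic programming over the variables, one type at a time and with the slack variables last. A state records the contribution of $z-\lfloor\lambda\rfloor$ so far to the current type row and to the at most $s$ non-type rows. The number of states is small.

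\emph{The arrangement.} Discard each $j$ with $P_j=\emptyset$. By Lemma~\ref{lem:std}(c), there is a small $H$ such that each $P_j$ is defined by inequalities whose normals are integer vectors $w$ with $\|w\|_\infty\le H$. For each such $w$ and each $j$, compute $h=\sup_{y\in P_j}w^Ty$. If $h$ is finite, put the inequality $w^Ty\le h$ in a list $\mathcal L$. Then $|\mathcal L|\le(q+1)(2H+1)^d$, and each $P_j$ is defined by a sublist of $\mathcal L$.

Let $\Gamma=d!\,H^d$. Let $\Delta$ be a small bound on the subdeterminants of all $[A_j\,|\,C_jg]$ with $\|g\|_\infty\le\Gamma$. Set $Q=\Delta^{q+1}$ in general, and $Q=\Delta$ if $\mathcal I_1,\dots,\mathcal I_q$ are exact. Let $T=8K^2\Delta^2Q$ and $\rho=dH\Gamma T$.

Suppose that the finite set $S$ is non-empty, and let $y^*$ be its lexicographically largest element. Call an inequality of $\mathcal L$ \emph{near} if $|w^Ty^*-h|\le\rho$. We claim that the normals of the near inequalities span $\mathbb R^d$.

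If they do not, Lemma~\ref{lem:std}(a) gives a non-zero integer vector $g$ orthogonal to all of them, with $\|g\|_\infty\le\Gamma$. Every inequality of $\mathcal L$ has a constant truth value on the segment $\{y^*+\tau g:|\tau|\le T\}$. For a near inequality this holds because $w^Tg=0$, and for any other because $|\tau w^Tg|\le\rho$. Thus each $P_j$ either contains the segment or is disjoint from it.

If $P_j$ is disjoint from the segment, or if $\mathcal I_j$ is exact, then membership in $S_j$ is constant on the integer points of the segment, and we put $\mu_j=1$. Otherwise we take $\mu_j\le\Delta$ from Lemma~\ref{lem:pump}, applied to $A_j$, $b_j+C_jy^*$, and $C_jg$. The product $\tau=\prod_j\mu_j$ is at most $Q$. Hence $y^*+\tau g$ and $y^*-\tau g$ belong to exactly the same sets $S_j$ as $y^*$. Both therefore lie in $S$, and one of them is lexicographically larger than $y^*$. This contradiction proves the claim.

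\emph{The algorithm.} We enumerate all choices of $d$ inequalities from $\mathcal L$ with linearly independent normals. For each chosen inequality we also enumerate the integer value of $w^Ty$ within distance $\rho$ of $h$. These values determine $y$, and we test whether $y\in S$. By the claim, we find a point of $S$ if there is one. At most $|\mathcal L|^d(2\rho+1)^d$ points are tested, which gives both running times.
\end{proof}

It remains to count the ways of losing under each rule.

\begin{theorem}\label{thm:rules}
Up to a factor $\poly(n+\ell)$, \DRSM{} can be solved in time
\begin{enumerate}
\item[(a)] $2^{\poly(m)}$ for polynomial-time computable scoring rules, maximin, Bucklin, and simplified Bucklin;
\item[(b)] $2^{2^{O(m)}}$ for Copeland$^\alpha$, and $2^{\poly(m)}$ for Copeland$^\alpha$ if every $\delta_i\le1$;
\item[(c)] $2^{2^{O(m\log m)}}$ for the Schulze rule.
\end{enumerate}
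\end{theorem}

\begin{proof}
We choose $\sigma$ so that its sum over a profile lists the scores, the numbers $T_k(x)$, or the numbers $N(x,y)$, as appropriate. In each case $s=\poly(m)$.

(a) Under a scoring rule, $c$ loses if and only if some $a$ has a larger score. Under maximin, $c$ loses if and only if there are $a,b\ne c$ with $N(a,x)>N(c,b)$ for all $x\ne a$. Under simplified Bucklin, the condition is $T_k(a)>\nu/2\ge T_k(c)$ for some $a$ and $k$. Under Bucklin, it is $T_k(a)>\nu/2\ge T_{k-1}(c)$ and $T_k(a)>T_k(c)$ for some $a$ and $k$. In all four cases $q\le m^2$.

(b) Choose $a\ne c$. For each of the $2m-3$ ordered pairs of the form $(a,x)$ or $(x,c)$, choose a lower bound $0$, $\lceil\nu/2\rceil$, or $\lfloor\nu/2\rfloor+1$ on its value of $N$. These bounds stand for the outcomes loss, tie, and win. Keep the choices for which these outcomes give $a$ a larger score than $c$. The score difference is monotone in each outcome, so this is a description with $q\le m9^m$.

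Now suppose that every $\delta_i\le1$. Fix one of these systems, an integer $y$, and a real solution of $\mathcal I_j(y)$. Each available vote differs from the believed vote by at most one swap, and this swap affects at most one constrained pair. Replacing each swap that does not increase a constrained count by the believed vote preserves feasibility. What remains is a fractional solution of a transportation problem, in which the types have integer supplies and the pairs have integer demands. Hence an integer solution exists, and $\mathcal I_j$ is exact. The second bound of Theorem~\ref{thm:general} applies.

(c) The strength of the strongest path from $c$ to $a$ equals the minimum, over all sets $U$ containing $c$ but not $a$, of the largest margin of an arc leaving $U$. So $c$ loses if and only if there are an alternative $a$, a simple path from $a$ to $c$, and such a set $U$, with every arc of the path having a larger margin than every arc leaving $U$. This gives $q=2^{O(m\log m)}$.
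\end{proof}

The membership test also shows which features of \DRSM{} are needed for a doubly exponential lower bound. The statement about \DRWM{} below is in the spirit of~\cite{KKM20a,KKM20b}.

\begin{observation}\label{obs:easy}
For Copeland$^\alpha$ and Schulze, \DRSM{} can be solved in time $(\ell+1)^{m^2}2^{\poly(m)}\poly(n+\ell)$, and \DRWM{} can be solved in time $2^{\poly(m)}\poly(n+\ell)$.
\end{observation}

\begin{proof}
For \DRSM, test every $y\in\{0,\dots,\ell\}^{m(m-1)}$ for membership in $S$. For \DRWM, note that the weak order of all margins determines the winners. Treat the manipulators as voters with distance bound $\binom m2$. For each of the $2^{\poly(m)}$ weak orders under which $c$ wins, apply the membership test with $y=0$ to the system expressing that order.
\end{proof}

\subsection{Tools for the Lower Bounds}

From now on, $Y(b,a)$ denotes the number of manipulators who rank $b$ above $a$, and $B=\ell+2$. A \emph{constraint system} has variables ranging over $\{0,\dots,B\}$ and constraints of three kinds:
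\begin{itemize}
\item \emph{equations} $\pm x_1\pm\dots\pm x_t=b$, where $b$ is an integer with $|b|\le B$ and variables may repeat;
\item \emph{products} $x\cdot x'=0$;
\item \emph{inputs} $x>Y$, where $Y\in\{0,\dots,\ell\}$ will be one of the numbers $Y(b,a)$.
\end{itemize}
Its \emph{size} is the total number of occurrences of variables. For example, the system
\[ \Low(Y,Y'):\qquad x>Y,\quad x'>Y',\quad x+x'=\ell+1 \]
is solvable if and only if $Y+Y'<\ell$.

Our first tool is a system that reads a truth assignment from its inputs and searches for a falsified clause. We spread the assignment and the formula over $k$ groups of numbers, which keeps $\ell$ small enough to be written in unary.

\begin{lemma}\label{lem:arith}
Let $\varphi$ be a 3-CNF formula with at most $N$ variables and at most $N$ clauses, and let $k\in[N]$. In polynomial time we can construct an odd integer $W=2^{O(\lceil N/k\rceil\log N)}$ and, for $\ell=3W$, a constraint system $\Main(Y_1,Y_1',\dots,Y_k,Y_k')$ of size $O(k+\log N)$, with one input for each argument, such that the following hold.
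\begin{enumerate}
\item[(a)] If $\varphi$ is unsatisfiable, then $\Main$ is solvable whenever $Y_i+Y_i'\le\ell$ for all $i$.
\item[(b)] If $\varphi$ is satisfiable, then there are integers $y_i\in[W,2W]$ such that $\Main$ is not solvable for $Y_i=y_i$ and $Y_i'=\ell-y_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By repeating literals, assume that each clause has exactly three. By the prime number theorem, there is an $L=O(\log N)$ such that $(2^{L-1},2^L)$ contains $2N$ primes. Assign distinct primes from this interval to the variables and clauses of $\varphi$, giving the variables smaller primes than the clauses. Split the variables into $k$ groups of size at most $\lceil N/k\rceil$, and do the same with the clauses. Let $\Pi_i$ and $\Pi_i'$ be the products of the primes in the $i$-th variable group and the $i$-th clause group.

By the Chinese remainder theorem, for $i\in[k]$ and $j\in[3]$ there are integers $0\le U_{ij},V_{ij}<\Pi_i'$ with the following property. If $p$ is the prime of a clause in group $i$, then $U_{ij}\bmod p$ is the prime of the variable in its $j$-th literal, and $V_{ij}\bmod p$ is $0$ if that literal is positive and $1$ otherwise. All these numbers are less than $W=2^{L\lceil N/k\rceil}+1$.

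Any non-negative integers $X_1,\dots,X_k$ encode an assignment: the variable in group $i$ with prime $p$ is true if and only if $X_i\bmod p$ is odd. We use three gadgets, each with fresh auxiliary variables.

\emph{Multiplication by a bit.} The constraints
\[ \beta+\bar\beta=1,\qquad t+\bar t=z,\qquad \bar\beta\cdot t=0,\qquad \beta\cdot\bar t=0 \]
express that $\beta\in\{0,1\}$ and $t=\beta z$.

\emph{Selection.} Bits $\beta_1,\dots,\beta_k$ with sum $1$ select an index $i$. For any variables $Z_1,\dots,Z_k$, we obtain $Z_i=\sum_h\beta_hZ_h$ with size $O(k)$. Constants are treated as variables fixed by equations.

\emph{Remainder.} Put $p_0=1$ and $w_0=z$. For $h\in[L-1]$, take a bit $\beta_h$ and put
\[ p_h=p_{h-1}+p_{h-1}+\beta_h,\qquad w_h=w_{h-1}+w_{h-1}+\beta_hz. \]
By induction, $w_h=p_hz$. Add the equations $p=p_{L-1}$, $X=w_{L-1}+r$, and $p-r-r'=1$. Together these constraints express that $2^{L-1}\le p<2^L$ and $r=X\bmod p$. They have size $O(L)$, and all auxiliary values are at most $\max(X,p)\le B$.

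The system $\Main$ has three parts.
\begin{enumerate}
\item For each $i\in[k]$, require $X_i>Y_i$, $X_i'>Y_i'$, and $X_i+X_i'=\ell+2$.
\item Select an index $i$, and require $\Pi_i'\bmod p=0$ for a variable $p$. For $j\in[3]$, put $u_j=U_{ij}\bmod p$ and $v_j=V_{ij}\bmod p$.
\item For each $j\in[3]$, select an index $i_j$. Require $\Pi_{i_j}\bmod u_j=0$ and $X_{i_j}\bmod u_j=t_j+t_j+v_j$, where $t_j$ is a fresh variable.
\end{enumerate}
We use a constant number of selections and remainders, so the size is $O(k+L)$.

A divisor of $\Pi_i'$ in $[2^{L-1},2^L)$ must be one of its prime factors. Thus part 2 chooses an arbitrary clause and reads its literals. Part 3 finds the groups of their variables and states that all three literals are false. So $X_1,\dots,X_k\in\{0,\dots,B\}$ extend to a solution of parts 2 and 3 if and only if the assignment they encode falsifies $\varphi$.

For (a), the values $X_i=Y_i+1$ and $X_i'=\ell+1-Y_i$ satisfy part 1, and every assignment falsifies $\varphi$. For (b), since $\Pi_i<W$, we can choose $y_i\in[W,2W]$ so that the numbers $y_i+1$ encode a satisfying assignment. Part 1 then forces $X_i=y_i+1$.
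\end{proof}

Our second tool rewrites a constraint system as a list of thresholds on numbers of voters. To each occurrence $p$ of a variable we attach four integer \emph{counters}
\[ 0\le O_p^+\le I_p^+\le B,\qquad 0\le O_p^-\le I_p^-\le B. \]
We consider the following \emph{conditions} on them.
\begin{itemize}
\item Each occurrence $p$ has a \emph{budget} $I_p^++I_p^-\le B$.
\item Order the occurrences of each variable cyclically. Each occurrence $p$, with successor $p'$, has a \emph{link} $I_p^++I_{p'}^-\ge B$.
\item An equation with right-hand side $b$, whose occurrences $p$ have signs $\epsilon_p$, has two \emph{tests}
\[ \sum_pO_p^{\epsilon_p}\ge b+B\,|\{p:\epsilon_p=-\}|,\qquad \sum_pO_p^{-\epsilon_p}\ge -b+B\,|\{p:\epsilon_p=+\}|. \]
\item An input $x>Y$ with occurrence $p$ has the test $O_p^+>Y$.
\item A product with occurrences $p$ and $p'$ has the two tests $O_p^-\ge B$ and $O_{p'}^-\ge B$.
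\end{itemize}
Each $I$-counter lies in exactly one link, and each $O$-counter lies in at most one test. The counters are \emph{valid} if all conditions hold, except that only one of the two tests of each product is required.

\begin{lemma}\label{lem:counters}
A constraint system is solvable if and only if it has valid counters. A solution gives valid counters by setting $I_p^+=O_p^+=x$ and $I_p^-=O_p^-=B-x$ for each occurrence $p$ of a variable with value $x$.
\end{lemma}

\begin{proof}
The second statement follows by substitution. Conversely, take valid counters and fix a variable. The left-hand sides of its budgets have the same sum as those of its links, so all these conditions hold with equality. Hence there is an $x$ with $I_p^+=x$ and $I_p^-=B-x$ for all its occurrences $p$. Give the variable this value. Since $O_p^+\le x$ and $O_p^-\le B-x$, the tests imply both inequalities of each equation, every input, and the vanishing of one factor of each product.
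\end{proof}

Our third tool completes a partial construction to an election. It combines McGarvey's construction~\cite{McG53} with spacers as in~\cite{Dey19,AD19}, but reuses the spacers so that linearly many suffice. Given a set of \emph{core} alternatives, a \emph{block} is a sequence of core alternatives, possibly with some blank positions. A \emph{template} is a collection of disjoint blocks with at most $2\delta$ blanks in total.

\begin{lemma}\label{lem:pad}
Fix $\delta\ge2$. Suppose we are given $m_0$ core alternatives, an even number $n_0$ of templates, and even integers $D(x,y)=-D(y,x)$ of absolute value at most $M$ for all pairs of core alternatives. In time polynomial in its size, we can construct a profile with $O(m_0)$ additional dummy alternatives and an even number $n=O(m_0^2(M+n_0)+\ell)$ of votes, such that the following hold when all distance bounds equal $\delta$.
\begin{enumerate}
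\item[(a)] Each template has its own vote, in which its blocks appear as segments with dummies in the blanks.
\item[(b)] The margin of each core pair $(x,y)$ is $D(x,y)$.
\item[(c)] A perturbation can invert two core alternatives only in a template vote in which they share a block.
\item[(d)] Every core alternative beats every dummy, for every perturbation and all votes of the $\ell$ manipulators.
\end{enumerate}
\end{lemma}

\begin{proof}
Take three batches of $\delta(m_0+2)$ dummies each. A list of blocks covering the core, together with a batch, defines a vote as follows. Fill the blanks from the batch, put $\delta$ members of the batch after each block, and put all remaining dummies last.

Complete each template by singleton blocks and turn it into a vote in this way. All further votes use singleton blocks only, so (c) follows from Observation~\ref{obs:dist}. The margins so far are even. Two votes with the core orders $x\succ y\succ\text{others}$ and $\text{others reversed}\succ x\succ y$ add $2$ to the margin of $(x,y)$ and change no other core pair. We add such pairs of votes until (b) holds.

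Let $n_1$ be the number of votes so far plus $\ell$. For each batch, add $n_1$ pairs of votes with opposite core orders. There are now $7n_1$ votes, counting the manipulators. In at least $4n_1$ of them, any given dummy is more than $\delta$ positions below the entire core. This gives (d).
\end{proof}

\subsection{Lower Bound for Copeland$^\alpha$}

The idea is to create several \emph{rivals} of $c$, each of which can overtake $c$ exactly when its own constraint system is solvable. Two obstacles arise. First, the manipulators would simply rank a single rival last, so we need further rivals to force a trade-off between $Y_i$ and $Y_i'$. Second, the Copeland score only counts victories, so we must ensure that giving up one condition in order to meet others never pays.

\begin{theorem}\label{thm:copeland}
Assume ETH, and fix $\alpha\in[0,1]$ and $\delta\ge2$. For every $C$ there is a $\gamma>0$ such that \DRSM{} for Copeland$^\alpha$ cannot be solved in time $O\big(2^{2^{\gamma m}}(n+\ell)^C\big)$, even if $\delta_i=\delta$ for every voter. Under the same restriction, it cannot be solved in time $2^{\poly(m)}(n+\ell)^{o(m/\log m)}$.
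\end{theorem}

\begin{proof}
Take $\varphi$, $k$, $W$, and the odd number $\ell=3W$ as in Lemma~\ref{lem:arith}.

\medskip\noindent\emph{Step 1: the rivals.} The set $\mathcal R$ of rivals consists of $a_0,e_1,f_1,\dots,e_k,f_k$ and a \emph{shadow} $\bar b$ of each of these alternatives $b$. Each rival $a$ has its own constraint system $\mathcal S_a$:
\begin{align*}
\mathcal S_{a_0}&=\Main\big(Y(\bar e_1,a_0),Y(\bar f_1,a_0),\dots,Y(\bar e_k,a_0),Y(\bar f_k,a_0)\big),\\
\mathcal S_{e_i}&=\Low\big(Y(\bar a_0,e_i),Y(\bar f_i,e_i)\big),\\
\mathcal S_{f_i}&=\Low\big(Y(\bar a_0,f_i),Y(\bar e_i,f_i)\big),\\
\mathcal S_{\bar b}&=\{\,x>Y(b,\bar b),\ \ x=\ell\,\}.
\end{align*}
Every input of $\mathcal S_a$ refers to a number $Y(b,a)$ with $b\in\mathcal R$, and no unordered pair of rivals is used by two inputs. The total size is $O(k+\log N)$. We claim that \emph{$\varphi$ is satisfiable if and only if there are $\ell$ rankings of $\mathcal R$ under which no $\mathcal S_a$ is solvable.}

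Suppose no $\mathcal S_a$ is solvable. The systems of the shadows force $b$ above $\bar b$ in every ranking. Hence $Y(\bar b,a)\le Y(b,a)$ for every other rival $a$. The systems of $e_i$ and $f_i$ now give
\[ Y(a_0,e_i)+Y(f_i,e_i)\ge\ell,\qquad Y(a_0,f_i)+Y(e_i,f_i)\ge\ell. \]
Adding them yields $Y(a_0,e_i)+Y(a_0,f_i)\ge\ell$. Therefore
\[ Y(\bar e_i,a_0)+Y(\bar f_i,a_0)\le Y(e_i,a_0)+Y(f_i,a_0)\le\ell. \]
Since $\mathcal S_{a_0}$ is not solvable, $\varphi$ is satisfiable by Lemma~\ref{lem:arith}(a).

Conversely, let $\varphi$ be satisfiable and take $y_i$ from Lemma~\ref{lem:arith}(b). On $\{e_i,a_0,f_i\}$, use each of the three cyclic rotations of $e_i\succ a_0\succ f_i$ exactly $y_i-W$ times, and each of their reversals exactly $2W-y_i$ times. These are $\ell$ rankings, and they give
\[ Y(e_i,a_0)=Y(a_0,f_i)=Y(f_i,e_i)=2(y_i-W)+(2W-y_i)=y_i. \]
The triples share only $a_0$, so we can merge the rankings for different $i$. Put each shadow $\bar b$ directly below $b$. The systems of the shadows are then not solvable. The two arguments of each $\Low$ system sum to $\ell$, so these are not solvable either. Finally, $\mathcal S_{a_0}$ is not solvable by the choice of the $y_i$. This proves the claim.

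\medskip\noindent\emph{Step 2: counting failed conditions.} Form the counters and conditions of each $\mathcal S_a$, and add two further kinds of condition. Each occurrence $p$ gets a \emph{second budget} $O_p^++O_p^-\le B$. Each product, with occurrences $p$ and $p'$, gets a \emph{third test} $O_p^++O_{p'}^+\ge1$. Each $O$-counter still lies in at most one test. Let $\kappa_a$ be the number of products in $\mathcal S_a$. We claim that \emph{$\mathcal S_a$ is solvable if and only if some choice of counters fails at most $\kappa_a$ of its conditions.}

The counters obtained from a solution fail exactly one of the three tests of each product, and nothing else. For the converse, associate with each product seven conditions: its three tests and the four budgets of its two occurrences. These sets of conditions are disjoint for different products. If a second budget fails, then so does the corresponding first budget, because $O_p^\pm\le I_p^\pm$. If both second budgets hold, then the three tests cannot all hold, because the first two would force $O_p^+=O_{p'}^+=0$. So at least one of the seven conditions fails, and if exactly one fails, it is a test. Thus at most $\kappa_a$ failures means one failed test per product and no other failure. Such counters are valid, and Lemma~\ref{lem:counters} proves the claim.

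\medskip\noindent\emph{Step 3: the templates.} Introduce a new alternative for each link and for each test that does not come from an input. The alternative of an input test $O_p^+>Y(b,a)$ is the rival $b$. For each occurrence $p$, introduce two more alternatives $v_p$ and $v_p'$. Let $\mathcal G$ be the set of all these new alternatives.

Each condition of $\mathcal S_a$ has an ordered pair. A link or test with alternative $x$ has the pair $(a,x)$. The first budget of $p$ has the pair $(v_p',c)$, and the second has $(v_p,c)$. We call these pairs \emph{open}. Different conditions have different pairs, even when order is ignored.

For each occurrence $p$ in $\mathcal S_a$ and each sign $\epsilon$, create a group of $B$ templates with the two blocks
\[ w\succ u\succ\underbrace{\ast\succ\dots\succ\ast}_{\delta-2\text{ blanks}}\succ a\qquad\text{and}\qquad c\succ v_p\succ v_p'. \]
Here $u$ is the alternative of the link containing $I_p^\epsilon$. Likewise $w$ is the alternative of the test containing $O_p^\epsilon$, or a blank if there is no such test.

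By Observation~\ref{obs:dist}, inverting $a$ with $u$ or $w$ takes at least $\delta-1$ or $\delta$ inversions, respectively, within the first block. Inverting $c$ with $v_p$ or $v_p'$ takes at least $1$ or $2$ inversions, respectively, within the second. So the open pairs inverted in such a vote are contained in one of the three sets
\begin{equation}\label{eq:options}
\{(a,u),(a,w)\},\qquad\{(a,u),(v_p,c)\},\qquad\{(v_p,c),(v_p',c)\}.
\end{equation}
Each of these options is achieved by shifting $a$ up and $c$ down by a total of at most $\delta$ positions.

Let the three options be used by $O_p^\epsilon$, $I_p^\epsilon-O_p^\epsilon$, and $B-I_p^\epsilon$ votes of the group. This identifies choices of options with choices of counters. The number of votes that invert the pair of a link or test equals the left-hand side of that condition. For a budget, it equals $2B$ minus the left-hand side. Hence each condition other than an input test says that its pair is inverted in at least $\theta$ votes, for a known integer $\theta$. We give its pair the margin $D=\ell+1-2\theta$. For an input test $O_p^+>Y(b,a)$, we set $D(a,b)=-\ell-1$. All these numbers are even.

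Call the manipulators' votes \emph{normal} if they all rank $c$ first and the rivals last. With normal votes, the pair of a non-input condition has final margin $2(h-\theta)+1$, where $h$ is the number of votes that invert it. The pair of an input test has final margin $2(O_p^+-Y(b,a))-1$. In both cases, the margin is positive exactly when the condition holds.

\medskip\noindent\emph{Step 4: the scores.} Let $t=1+|\mathcal R|+|\mathcal G|$. The core is $\{c\}\cup\mathcal R\cup\mathcal G\cup\Lambda$, where $\Lambda$ is a set of $6t+1$ further alternatives. Every core pair that is not open gets the margin $\pm2(\ell+n_0)$, where $n_0$ is the number of templates. Neither a perturbation nor the manipulators can change the outcome of such a pair.

We orient these pairs arbitrarily within $\{c\}\cup\mathcal R\cup\mathcal G$. For a rival $a$, consider the hypothetical outcome in which $a$ wins all open pairs containing it and $c$ loses all open pairs containing it. Let $g_a$ be the number of victories of $a$ minus that of $c$ within $\{c\}\cup\mathcal R\cup\mathcal G$ in this outcome. We orient the remaining pairs as follows.
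\begin{itemize}
\item Each member of $\Lambda$ beats exactly $3t$ members of $\Lambda$, and all of $\mathcal G$.
\item The alternative $c$ beats exactly $4t+1$ members of $\Lambda$.
\item Each rival $a$ beats exactly $(4t+1)+(\kappa_a+1-g_a)$ members of $\Lambda$. This is possible since $|g_a|\le t$ and $1\le\kappa_a+1\le t$.
\end{itemize}
In the hypothetical outcome, $a$ thus leads $c$ by exactly $\kappa_a+1$ points. Now apply Lemma~\ref{lem:pad}. The total number $n+\ell$ of votes is odd, so there are no pairwise ties and $\alpha$ is irrelevant.

\medskip\noindent\emph{Step 5: correctness.} Within the core, $c$ always has at least $4t+1$ victories, while members of $\mathcal G\cup\Lambda$ have at most $4t$. All dummies lose to the entire core. So only rivals can outscore $c$. Suppose the manipulators move $c$ to the top and the rivals to the bottom, keeping the order among the rivals. This cannot lower the score of $c$ or raise the score of a rival. We may therefore assume that their votes are normal.

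Fix a rival $a$ and any perturbation. For each template vote of $\mathcal S_a$, choose an option in~\eqref{eq:options} containing the open pairs that it inverts. This defines counters for $\mathcal S_a$. The pair of every condition that these counters fail has a negative margin. Each such pair reduces the lead of $a$ by one, compared with the hypothetical outcome. Hence
\begin{equation}\label{eq:score}
\mathrm{score}(a)-\mathrm{score}(c)\le\kappa_a+1-(\text{number of failed conditions of }\mathcal S_a).
\end{equation}
Conversely, equality in~\eqref{eq:score} can be attained for every choice of counters. Let the template votes of $\mathcal S_a$ use the corresponding options, and let all other template votes shift $c$ down by two positions. Then $c$ loses to $v_p$ and $v_p'$ for every occurrence $p$ outside $\mathcal S_a$. Moreover, $a$ beats every rival $b$ whose system has an input referring to $Y(a,b)$, since the margin of $(b,a)$ is $-2Y(a,b)-1$.

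By Step 2, some perturbation lets $a$ outscore $c$ if and only if $\mathcal S_a$ is solvable. By Step 1, the \DRSM{} instance is a \textsc{yes} instance if and only if $\varphi$ is satisfiable.

\medskip\noindent\emph{Step 6: running time.} The instance is constructed in time polynomial in $N$ and its own size. All prescribed margins are $O(mB)$ in absolute value, so
\begin{equation}\label{eq:size}
k\le m=O(k+\log N),\qquad n+\ell=2^{O(\lceil N/k\rceil\log N)}.
\end{equation}
Given $C$, put $k=\lceil C'\log N\rceil$ for a large constant $C'$. Then $n+\ell=2^{O(N/C'+\log N)}$. We fix $C'$ so large that both the construction time and $(n+\ell)^C$ are $O(2^{\varepsilon N/2})$, where $\varepsilon$ is the constant from ETH. Now $m=O(\log N)$, so there is a $\gamma>0$ with $2^{\gamma m}\le\sqrt N$. An algorithm with the first running time would decide $\varphi$ in time $O(2^{\sqrt N+\varepsilon N/2})$, contradicting ETH.

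Finally, suppose there is an algorithm with running time $2^{O(m^C)}(n+\ell)^{o(m/\log m)}$ for some $C\ge1$. Put $k=\lceil N^{1/(2C)}\rceil$. Then $m^C=O(\sqrt N)$ and $\log(n+\ell)=O(N\log m/m)$. So we could decide $\varphi$ in time $2^{o(N)}$, again contradicting ETH.
\end{proof}

\subsection{Lower Bound for the Schulze Rule}

For the Schulze rule, a single rival suffices. We turn each condition into an arc, and each constraint system into a route from the rival to $c$. Two routes may traverse the same pair of alternatives in opposite directions, which creates the trade-off for the manipulators. Gates prevent a path from changing routes at such a pair.

\begin{theorem}\label{thm:schulze}
Assume ETH and fix $\delta\ge2$. Both lower bounds of Theorem~\ref{thm:copeland} hold for \DRSM{} under the Schulze rule, even if $\delta_i=\delta$ for every voter.
\end{theorem}

\begin{proof}
Take $\varphi$, $k$, and $\ell$ as in Lemma~\ref{lem:arith}. Introduce $2k$ disjoint \emph{input pairs} $\{e_i,\bar e_i\}$ and $\{f_i,\bar f_i\}$ of alternatives. We use $k+1$ constraint systems. The first is $\Main$ with $Y_i=Y(e_i,\bar e_i)$ and $Y_i'=Y(f_i,\bar f_i)$. The others are $\Low(Y(\bar e_i,e_i),Y(\bar f_i,f_i))$ for $i\in[k]$.

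The $i$-th $\Low$ system is unsolvable exactly when $Y_i+Y_i'\le\ell$. Since the input pairs are disjoint, the manipulators can choose all the $Y_i$ and $Y_i'$ independently. By Lemma~\ref{lem:arith}, they can make all the systems unsolvable if and only if $\varphi$ is satisfiable.

\medskip\noindent\emph{Arcs.} We use the conditions of Lemma~\ref{lem:counters}, without the additions made for Copeland$^\alpha$. An input test $O_p^+>Y(x,y)$ gets the arc $(y,x)$. Each input pair thus carries two opposite arcs, which belong to different systems. Every other condition gets a \emph{private} arc on two new alternatives. Each input test also gets two private arcs on new alternatives, called its \emph{entry gate} and its \emph{exit gate}.

For each system, arrange its arcs in a sequence of \emph{stages}. The two tests of a product form one stage, and every other arc forms a stage by itself. Each input arc comes directly after its entry gate and directly before its exit gate.

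Add three more core alternatives $a$, $z$, and $c$. For each system, draw \emph{fixed} arcs from $a$ to the tails of its first stage, from the heads of each stage to the tails of the next, and from the heads of its last stage to $z$. Also draw fixed arcs from $c$ to all other core alternatives except $a$ and $z$.

\medskip\noindent\emph{Templates.} The \emph{block of cost $h$} of an arc consists of its head, then $h-1$ blanks, then its tail. Inverting the arc takes $h$ swaps within this block and adds $2$ to its margin. For each occurrence $p$ and sign $\epsilon$, create a group of $B$ templates with the following blocks:
\begin{itemize}
\item the arc of the link containing $I_p^\epsilon$, at cost $1$;
\item the arc of the test containing $O_p^\epsilon$, if there is one, at cost $\delta-1$;
\item the arc of the budget of $p$, at cost $\delta$.
\end{itemize}
Such a vote can invert both the link and the test, but it can invert neither if it inverts the budget. Let $I_p^\epsilon=O_p^\epsilon$ be the number of votes in the group that do not invert the budget. If all these votes invert their link and test, then each non-input condition says that its arc is inverted in at least $\theta$ votes, for a known integer $\theta$, as before.

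For each input pair, used by the systems $\mathcal S$ and $\mathcal S'$, create two more templates. One contains the entry gate of $\mathcal S$ and the exit gate of $\mathcal S'$ at this pair, each at cost $\delta$. The other does the same with $\mathcal S$ and $\mathcal S'$ exchanged. Each of these votes can invert at most one of its two gates. Gates have threshold $\theta=1$.

\medskip\noindent\emph{Margins.} A private arc with threshold $\theta$ gets the margin $D=2\ell+2-2\theta$. Fixed arcs get the margin $8\ell$, and $D(z,c)=4\ell$. All other core pairs, including the input pairs and $\{a,c\}$, get the margin $0$. Apply Lemma~\ref{lem:pad}. The resulting instance satisfies~\eqref{eq:size}.

Call an arc \emph{strong} if its final margin exceeds $\ell$. The fixed arcs and $(z,c)$ are always strong. The only other core pairs that can be strong, in either direction, are the input pairs and the pairs of private arcs. No arc from a dummy to the core has a positive margin.

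A private arc inverted in $h$ votes has final margin at least $\ell+2+2(h-\theta)$. Equality holds if all manipulators rank its head above its tail, and in that case the arc is strong if and only if $h\ge\theta$. An input arc $(y,x)$ has final margin $\ell+2(h-h'-Y(x,y))$. Here $h$ counts the inversions of its pair in the votes of its own system, and $h'$ counts those in the votes of the other system.

\medskip\noindent\emph{Correctness.} Suppose $\varphi$ is unsatisfiable, and fix any votes of the manipulators. Some system $\mathcal S$ is solvable. Perturb its groups according to the counters given by Lemma~\ref{lem:counters}, invert all its gates, and leave the other votes unchanged. Each stage of $\mathcal S$ then contains a strong arc. So there is a path from $a$ to $c$ of strength greater than $\ell$. No arc into $a$ is strong, and therefore $c$ loses.

Now suppose $\varphi$ is satisfiable. Let the manipulators rank $c$ first, rank the head of each private arc above its tail, and order the input pairs so that no system is solvable. All these pairs are disjoint, so such votes exist. Fix any perturbation. We show that there is no simple path of strong arcs from $a$ to $c$.

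Such a path stays in the core and uses no arc leaving $c$. It can therefore enter the head of a private arc only from its tail, and it can leave the tail only towards the head. It starts on the route of some system $\mathcal S$, and routes meet only at $a$, $z$, and the input pairs. The path reaches an input pair through a strong entry gate of $\mathcal S$. The exit gate of the other system at this pair is then not strong. So the path must traverse the input arc of $\mathcal S$ and continue through the exit gate of $\mathcal S$.

Hence the path uses a strong arc from every stage of $\mathcal S$. A link or test arc is inverted by the votes of $\mathcal S$ at most as often as the left-hand side of its condition. The budget arc of $p$ is inverted exactly $2B-I_p^+-I_p^-$ times. So the counters of $\mathcal S$ are valid, and $\mathcal S$ is solvable by Lemma~\ref{lem:counters}. This is a contradiction.

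Every path from $a$ to $c$ therefore has strength at most $\ell$, which is the margin of $(c,a)$. Every path into $c$ has strength at most $5\ell$, whereas $c$ reaches each core alternative other than $a$ along fixed arcs, with strength at least $7\ell$. Finally, $c$ beats every dummy, and all paths from dummies to $c$ have negative strength. So $c$ wins under every perturbation.

The instance is thus a \textsc{yes} instance if and only if $\varphi$ is satisfiable. Step 6 of the proof of Theorem~\ref{thm:copeland} completes the proof.
\end{proof}

\section{Discussion and Future Work}

Under ETH, an uncertainty of two swaps per vote makes coalitional manipulation of Copeland$^\alpha$ and Schulze elections doubly exponential in the number of alternatives, if the running time is to be polynomial in the size of the electorate. In particular, the singly exponential algorithms known for exact information cannot be extended to robust manipulation in general. The lower bounds also apply to the variant proposed in~\cite{AD19}, in which the manipulators must succeed on a given fraction of the perturbations, since \DRSM{} is the case where this fraction is $1$.

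Our lower bounds concern the worst case, guaranteed success, and very large coalitions. By Observation~\ref{obs:easy}, the second exponential disappears if the coalition has size $2^{\poly(m)}$ or needs only one favorable perturbation. It would be interesting to know how small a permitted fraction of failures already removes it.

Several gaps remain. For the Schulze rule, the inner exponent lies between $m$ and $m\log m$, and we have not settled the case of one swap. If only a factor $2^{\poly(m)}$ is allowed, then the best exponent of $n+\ell$ lies between about $m/\log m$ and $m^2$. Finally, we leave open whether similar lower bounds hold for ranked pairs, Kemeny, and the single transferable vote.

\end{document}
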